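# A Short Convergence Proof for Federated Learning with Packet Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rodio et al. showed that the federated learning algorithm `UPGA-PL` reaches the optimal model at rate $\mathcal{O}(1/t)$ over lossy channels. Their proof follows a virtual average of the local models through every local step and imports three lemmas from the analysis of `FedAvg`. This paper gives a self-contained proof that needs neither the virtual average nor those lemmas. We apply the smoothness inequality once per round, and bound its two terms by a variance identity and by the Cauchy–Schwarz inequality. The assumptions and learning rates are unchanged. The constant improves: the data heterogeneity term disappears, and the dependence on the number of local steps is milder.**

***Index Terms*—Federated Learning, Packet Loss, Convergence Analysis.**

## I. Introduction

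In Federated Learning (FL), a server trains a model by repeatedly collecting updates that clients compute on their own data [1]. On a wireless network some updates never arrive, and clients with poor channels are heard less often. The algorithm `UPGA-PL` of Rodio et al. [2] corrects this imbalance by dividing each received update by its delivery probability. Their main result [2, Theorem 1] is an explicit $\mathcal{O}(1/t)$ bound on the optimality gap after $t$ rounds, for smooth and strongly convex objectives.

The proof printed in [2] is brief because it delegates most of the work to Lemmas 1–3 and Theorem 1 of Li et al. [3]. We show that this work can be avoided. The textbook argument for Stochastic Gradient Descent (SGD) [4, Theorem 4.7], applied to a whole round, already gives the result.

Our contributions are the following:

- We prove [2, Theorem 1] in full, for any number $E$ of local steps, from one lemma and a one-line induction. No external result is needed.
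- The same proof yields a smaller constant. A short additional argument reduces the dependence of the bound on $E$ from cubic to linear.

## II. Problem Description and Background

We keep the notation of [2]. Clients $k\in\mathcal{K}=\{1,\dots,K\}$ have objectives $F_k:\mathbb{R}^n\to\mathbb{R}$ and weights $\alpha_k>0$ that sum to one. The goal is to minimize $F=\sum_k\alpha_kF_k$. We write $\boldsymbol{w}^*$ for its minimizer, and $F^*$, $F_k^*$ for the minimum values of $F$, $F_k$.

Training starts from a fixed model $\boldsymbol{w}_1$. In round $t\in\mathcal{T}=\{1,\dots,T\}$, client $k$ sets $\boldsymbol{w}^k_{t,0}=\boldsymbol{w}_t$ and computes

$$\boldsymbol{w}^k_{t,j+1}=\boldsymbol{w}^k_{t,j}-\eta_t\,\boldsymbol{g}^k_{t,j},\qquad j=0,\dots,E-1, \tag{1}$$

where $\boldsymbol{g}^k_{t,j}$ is the gradient at $\boldsymbol{w}^k_{t,j}$ on a fresh random batch. Let $\xi^k_t=1$ if the update of client $k$ reaches the server, and $\xi^k_t=0$ otherwise. Let $p_k<1$ be the probability of a loss. `UPGA-PL` sets

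$$\boldsymbol{w}_{t+1}=\boldsymbol{w}_t+\sum_{k}\frac{\alpha_k\,\xi^k_t}{1-p_k}\left(\boldsymbol{w}^k_{t,E}-\boldsymbol{w}_t\right). \tag{2}$$

A client that misses the broadcast has $\xi^k_t=0$, so we may regard (1) as defined for all clients.

Under the assumptions of Section III-A, with $\kappa=L/\mu$ and $\eta_{t+1}=\frac{2/\mu}{8\kappa+t}$ for $t\ge0$, the bound of [2, Theorem 1] is

$$\mathbb{E}[F(\boldsymbol{w}_{t+1})]-F^*\le\frac{\kappa}{8\kappa+t}\left(\frac{2EC}{\mu}+4L\|\boldsymbol{w}_1-\boldsymbol{w}^*\|^2\right), \tag{3}$$

where

$$C=\sigma^2+2(E-1)^2G^2+6L\Gamma+E\rho G^2, \tag{4}$$

$$\sigma^2=\sum_k\alpha_k^2\sigma_k^2,\qquad \rho=\sum_k\alpha_k^2\frac{p_k}{1-p_k},\qquad \Gamma=F^*-\sum_k\alpha_kF_k^*\ge0.$$

Existing analyses of such algorithms mostly take one of two routes.

The first tracks the virtual average $\sum_k\alpha_k\boldsymbol{w}^k_{t,j}$ at every local step, as in [3], [5]. This is the route of [2]. It is also that of Salehi and Hossain [6], who had earlier studied a rule of the form (2) for uplink losses. Qu et al. [7] sharpened the one-step inequality and removed $\Gamma$, and [8, Section 6.1] gives a compact version for lossless channels. In all these arguments one must compare the virtual average with both the optimum and the local models. Losses then require a further comparison with the server's model.

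The second route treats a round as a single step [9]–[13]. These works avoid bounded gradients, but they take local learning rates of order at most $1/(LE)$. They therefore do not give (3), where $\eta_1=1/(4L)$ for every $E$.

Our proof takes the second route, and its tools are classical. Bertsekas and Tsitsiklis [14] viewed a cycle of incremental updates as one gradient step with an error proportional to the learning rate. Mitra et al. [10] bounded such an error by Cauchy–Schwarz for a gradient-corrected FL method. Bounding the local displacement through $G$ is standard [3], [5], and the variance of the channel weights is computed as in [2]. Our contribution is to arrange these tools so that they give (3), with its constants and its learning rates, in a few lines.

## III. Proposed Approach and Its Analysis

By (1) and (2), a round moves the global model along the sum of $E$ directions:

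$$\boldsymbol{w}_{t+1}=\boldsymbol{w}_t-\eta_t\sum_{j=0}^{E-1}\boldsymbol{d}_{t,j},\qquad \boldsymbol{d}_{t,j}=\sum_k\frac{\alpha_k\,\xi^k_t}{1-p_k}\,\boldsymbol{g}^k_{t,j}. \tag{5}$$

Each direction estimates the same vector $\nabla F(\boldsymbol{w}_t)$, with a bias of order $\eta_t$. Such a bias changes the objective by $\mathcal{O}(\eta_t^2)$, which is the order of the noise term already present in the analysis of SGD.

### A. Convergence Analysis

The hypotheses are those of [2]. They hold for all $k\in\mathcal{K}$, $t\in\mathcal{T}$, $0\le j<E$ and $\boldsymbol{v},\boldsymbol{w}\in\mathbb{R}^n$. We spell out the independence of batches and channel outcomes, on which the proof in [2] also relies.

**Assumption 1.** $F_k(\boldsymbol{v})\le F_k(\boldsymbol{w})+\langle\nabla F_k(\boldsymbol{w}),\boldsymbol{v}-\boldsymbol{w}\rangle+\frac L2\|\boldsymbol{v}-\boldsymbol{w}\|^2$.

**Assumption 2.** $F_k(\boldsymbol{v})\ge F_k(\boldsymbol{w})+\langle\nabla F_k(\boldsymbol{w}),\boldsymbol{v}-\boldsymbol{w}\rangle+\frac\mu2\|\boldsymbol{v}-\boldsymbol{w}\|^2$, *with $\mu>0$.*

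**Assumption 3.** *Given the earlier rounds and local steps, the vectors $\{\boldsymbol{g}^k_{t,j}\}_k$ are independent with means $\nabla F_k(\boldsymbol{w}^k_{t,j})$. Moreover, $\mathbb{E}\|\boldsymbol{g}^k_{t,j}-\nabla F_k(\boldsymbol{w}^k_{t,j})\|^2\le\sigma_k^2$.*

**Assumption 4.** $\mathbb{E}\|\boldsymbol{g}^k_{t,j}\|^2\le G^2$.

**Assumption 5.** *Given the earlier rounds and the batches of round $t$, the outcomes $\{\xi^k_t\}_k$ are independent with means $1-p_k$.*

The two moment bounds are needed only along the iterates and in total expectation.

**Theorem 1** (proof in Appendix A)**.** *Under Assumptions 1–5, run `UPGA-PL` with $\eta_{t+1}=\frac{2/\mu}{8\kappa+t}$ for $t\ge0$. For every $t\in\mathcal{T}$,*

$$\mathbb{E}[F(\boldsymbol{w}_{t+1})]-F^*\le\frac{\kappa}{8\kappa+t}\left(\frac{2EC_0}{\mu}+4L\|\boldsymbol{w}_1-\boldsymbol{w}^*\|^2\right), \tag{6}$$

*where*

$$C_0=\underbrace{\sigma^2}_{\text{batches}}+\underbrace{2(E-1)G^2}_{\text{local steps}}+\underbrace{E\rho G^2}_{\text{losses}}. \tag{7}$$

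*In particular, (3) holds, because $\Gamma\ge0$ and $E-1\le(E-1)^2$ give $C_0\le C$.*

The next refinement is not needed for Theorem 1.

**Proposition 1** (proof in Appendix B)**.** *Under the same hypotheses and for $t<T$, the bound (6) holds with $C_0$ in place of $EC_0$.*

### B. Discussion

*a) What the proof no longer needs:* Written out in full, the argument of [2] consists of a one-step inequality for the virtual average, a bound on the batch noise, and a bound on the dispersion of the local models [3, Lemmas 1–3]. These are followed by a recursion over local steps, a lemma on channel noise, an induction over rounds, and a conversion from distances to objective values. The one-step inequality is the hardest part. It introduces the local minima $F_k^*$ and regroups objective values taken at $K$ different local models. Our proof has no counterpart of this inequality, no virtual average, and no recursion inside a round. It retains only elementary moment bounds and the induction over rounds.

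*b) Why no condition $\eta_t\le1/(LE)$ appears:* In a per-round analysis, a descent term of order $\eta_tE\|\nabla F\|^2$ usually has to absorb a quadratic term of order $L\eta_t^2E^2\|\nabla F\|^2$. We express only the second moment of $\boldsymbol{d}_{t,0}$ through $\|\nabla F\|^2$, and bound the other $E-1$ through $G^2$. The term to be absorbed is then smaller by a factor $E$, so $\eta_t\le1/L$ suffices. Treating the first direction separately also produces the term $\sigma^2$ and the factor $E-1$ that are needed to match (4).

*c) By-products:* For large $E$, the bound (3) scales as $E^3/t$, Theorem 1 as $E^2/t$, and Proposition 1 as $E/t$. The last scaling was known for learning rates that decrease at every local step [3], [6]. Also, convexity enters only through the two inequalities (8) below. The results therefore extend to non-convex $F_k$ with $L$-Lipschitz gradients, provided that $F$ has a minimizer and satisfies the Polyak–Łojasiewicz inequality [15] with constant $\mu\le L$.

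## IV. Conclusions

The convergence of `UPGA-PL` follows from the standard analysis of SGD once a round is read as one slightly biased gradient step. This gives the theorem of [2] with a shorter proof and a smaller constant. The argument relies on Assumption 4 and on known loss probabilities. It would be interesting to know whether an equally short proof exists without either of them.

## Appendix

### A. Proof of Theorem 1

Averaging over $k$ shows that $F$ also satisfies Assumptions 1 and 2. We use two textbook consequences of these assumptions [16, Section 2.1]:

$$\|\nabla F(\boldsymbol{w})\|^2\ge2\mu\,(F(\boldsymbol{w})-F^*),\qquad\|\nabla F_k(\boldsymbol{v})-\nabla F_k(\boldsymbol{w})\|\le L\|\boldsymbol{v}-\boldsymbol{w}\|. \tag{8}$$

For the first, minimize both sides of Assumption 2, written for $F$, over $\boldsymbol{v}$. For the second, the function $h(\boldsymbol{v})=F_k(\boldsymbol{v})-F_k(\boldsymbol{w})-\langle\nabla F_k(\boldsymbol{w}),\boldsymbol{v}-\boldsymbol{w}\rangle$ is nonnegative and satisfies Assumption 1. Hence $\frac1{2L}\|\nabla h(\boldsymbol{v})\|^2\le h(\boldsymbol{v})-h(\boldsymbol{v}-\frac1L\nabla h(\boldsymbol{v}))\le h(\boldsymbol{v})\le\frac L2\|\boldsymbol{v}-\boldsymbol{w}\|^2$.

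Let $\delta_t=\mathbb{E}[F(\boldsymbol{w}_t)]-F^*\ge0$. All expectations below are total expectations. They are finite because Assumption 4 makes the iterates square integrable.

**Lemma 1.** *Under Assumptions 1–5, if $0<\eta_t\le1/L$, then*

$$\delta_{t+1}\le(1-\mu\eta_tE)\,\delta_t+\frac{L\eta_t^2E}{2}\,C_0. \tag{9}$$

*Proof of Lemma 1.* We drop the index $t$ from $\eta$, $\boldsymbol{w}$, $\boldsymbol{g}$, $\boldsymbol{d}$ and $\xi$, and set $N=\mathbb{E}\|\nabla F(\boldsymbol{w})\|^2$. Apply Assumption 1 for $F$ to the step (5), and use $\|\sum_j\boldsymbol{d}_j\|^2\le E\sum_j\|\boldsymbol{d}_j\|^2$:

$$\delta_{t+1}\le\delta_t-\eta\sum_{j=0}^{E-1}\mathbb{E}\langle\nabla F(\boldsymbol{w}),\boldsymbol{d}_j\rangle+\frac{L\eta^2E}{2}\sum_{j=0}^{E-1}\mathbb{E}\|\boldsymbol{d}_j\|^2. \tag{10}$$

*Quadratic term.* Given $\boldsymbol{w}$ and the batches, the factors $\xi^k/(1-p_k)$ are independent, with mean $1$ and variance $p_k/(1-p_k)$. Therefore

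$$\mathbb{E}\|\boldsymbol{d}_j\|^2=\mathbb{E}\Big\|\sum_k\alpha_k\boldsymbol{g}^k_j\Big\|^2+\sum_k\alpha_k^2\frac{p_k}{1-p_k}\,\mathbb{E}\|\boldsymbol{g}^k_j\|^2.$$

On the right, the second term is at most $\rho G^2$, and the first is at most $G^2$ by Jensen's inequality. For $j=0$ all clients are at $\boldsymbol{w}$, so by Assumption 3 the first term equals $N+\sum_k\alpha_k^2\,\mathbb{E}\|\boldsymbol{g}^k_0-\nabla F_k(\boldsymbol{w})\|^2$, which lies between $N$ and $N+\sigma^2$. Thus

$$N\le G^2,\qquad\sum_{j=0}^{E-1}\mathbb{E}\|\boldsymbol{d}_j\|^2\le N+\sigma^2+(E-1)G^2+E\rho G^2. \tag{11}$$

*Linear term.* Since $\boldsymbol{w}^k_j-\boldsymbol{w}=-\eta\sum_{i<j}\boldsymbol{g}^k_i$, we have $\mathbb{E}\|\boldsymbol{w}^k_j-\boldsymbol{w}\|^2\le(\eta jG)^2$. Average first over the channel outcomes and then over the batches of step $j$. Cauchy–Schwarz, (8) and $N\le G^2$ then give

$$\begin{aligned}\mathbb{E}\langle\nabla F(\boldsymbol{w}),\boldsymbol{d}_j\rangle&=N+\sum_k\alpha_k\,\mathbb{E}\big\langle\nabla F(\boldsymbol{w}),\nabla F_k(\boldsymbol{w}^k_j)-\nabla F_k(\boldsymbol{w})\big\rangle\\&\ge N-G\cdot L\eta jG.\end{aligned} \tag{12}$$

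Substituting (11) and (12) in (10), with $\sum_jj=E(E-1)/2$, yields

$$\delta_{t+1}\le\delta_t-\eta E\Big(1-\frac{L\eta}{2}\Big)N+\frac{L\eta^2E}{2}\,C_0.$$

Finally, $(1-L\eta/2)N\ge N/2\ge\mu\delta_t$ by (8). □

*Proof of Theorem 1.* Let $M=\kappa\left(2EC_0/\mu+4L\|\boldsymbol{w}_1-\boldsymbol{w}^*\|^2\right)$. In round $t$, put $s=8\kappa+t-1\ge8$, so that $\eta_t=2/(\mu s)\le1/(4L)$. We show by induction that $\delta_t\le M/s$.

For $t=1$, Assumption 1 and $\nabla F(\boldsymbol{w}^*)=0$ give $\delta_1\le\frac L2\|\boldsymbol{w}_1-\boldsymbol{w}^*\|^2\le M/(8\kappa)$. If $\delta_t\le M/s$, then Lemma 1, $E\ge1$ and $\delta_t\ge0$ give

$$\delta_{t+1}\le\Big(1-\frac2s\Big)\delta_t+\frac M{s^2}\le\frac{M(s-1)}{s^2}\le\frac M{s+1}.$$

Since $s+1=8\kappa+t$, this is (6). □

### B. Proof of Proposition 1

Repeat the induction with $M'=\kappa\left(2C_0/\mu+4L\|\boldsymbol{w}_1-\boldsymbol{w}^*\|^2\right)$. The base case is unchanged. If $2E\le s$, Lemma 1 gives

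$$\delta_{t+1}\le\Big(1-\frac{2E}s\Big)\frac{M'}s+\frac{EM'}{s^2}=\frac{M'(s-E)}{s^2}\le\frac{M'}{s+1}.$$

If $2E>s$, then $E>4$, so $s+1<2E+1\le8(E-1)$. Since $t+1\in\mathcal{T}$, we may apply (8) and the first inequality of (11) in round $t+1$. With $\kappa\ge1$ and $C_0\ge2(E-1)G^2$, this gives

$$\delta_{t+1}\le\frac{G^2}{2\mu}\le\frac{4(E-1)G^2}{\mu(s+1)}\le\frac{M'}{s+1}.\qquad\square$$

## References

[1] B. McMahan, E. Moore *et al.*, "Communication-Efficient Learning of Deep Networks from Decentralized Data," in *AISTATS*, 2017.

[2] A. Rodio, G. Neglia, F. Busacca, S. Mangione, S. Palazzo, F. Restuccia, and I. Tinnirello, "Federated Learning with Packet Losses," 2023, HAL: hal-04364289.

[3] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the Convergence of FedAvg on Non-IID Data," in *ICLR*, 2020.

[4] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization Methods for Large-Scale Machine Learning," *SIAM Review*, vol. 60, no. 2, pp. 223–311, 2018.

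[5] S. U. Stich, "Local SGD Converges Fast and Communicates Little," in *ICLR*, 2019.

[6] M. Salehi and E. Hossain, "Federated Learning in Unreliable and Resource-Constrained Cellular Wireless Networks," *arXiv:2012.05137*, 2020.

[7] Z. Qu, K. Lin, Z. Li, J. Zhou, and Z. Zhou, "A Unified Linear Speedup Analysis of Federated Averaging and Nesterov FedAvg," *Journal of Artificial Intelligence Research*, vol. 78, pp. 1143–1200, 2023.

[8] J. Wang, Z. Charles *et al.*, "A Field Guide to Federated Optimization," *arXiv:2107.06917*, 2021.

[9] S. P. Karimireddy, S. Kale *et al.*, "SCAFFOLD: Stochastic Controlled Averaging for Federated Learning," in *ICML*, 2020.

[10] A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani, "Linear Convergence in Federated Learning: Tackling Client Heterogeneity and Sparse Gradients," *arXiv:2102.07053*, 2021.

[11] S. Wang and M. Ji, "A Lightweight Method for Tackling Unknown Participation Statistics in Federated Averaging," *arXiv:2306.03401*, 2023.

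[12] A. Rodio and G. Neglia, "FedStale: Leveraging Stale Client Updates in Federated Learning," *arXiv:2405.04171*, 2024.

[13] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On Federated Averaging with Partial Participation under the ABC Variance Condition," *arXiv:2611.14239*, 2026.

[14] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient Convergence in Gradient Methods with Errors," *SIAM Journal on Optimization*, vol. 10, no. 3, pp. 627–642, 2000.

[15] H. Karimi, J. Nutini, and M. Schmidt, "Linear Convergence of Gradient and Proximal-Gradient Methods Under the Polyak–Łojasiewicz Condition," in *ECML PKDD*, 2016.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
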